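\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cM}{\mathcal M}
\newcommand{\lo}{\underline{\ell}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\title{\textbf{Geometric thresholds for reshaping an electorate under feedback}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far a sequence of policies can rearrange voters who move
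toward each implemented policy. We use Mukherjee's spatial feedback
model in dimension at least two, without shocks, and with a smooth
attraction that preserves the order of distances to the policy. Every
policy must lie within distance $\rho$ of every voter. Two explicit
numbers $Q\le\Theta$, computed from the response and $\rho$, separate
three regimes. If $\Theta<1$, only $e^{o(n)}$ coalitions of $n$
uniformly drawn voters can ever be separated from the other voters by a
hyperplane. If $\Theta>1$ and the voters lie in a ball of radius $\rho$
inside the policy space, policies can turn any electorate of distinct
voters into an exact scaled copy of any other. This holds even when
$Q<1$ and every permitted policy shrinks every distance between voters.
In that case, if the update is also smooth at the policy itself, almost
every coalition of random voters takes at least $e^{c\sqrt n}$ elections
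to form. If $Q>1$, then $O(n^2\log n)$ elections in the same ball split
random voters into any two prescribed camps a fixed distance apart.
\end{abstract}

\section{Introduction}
\label{sec:intro}

With fixed preferences, whoever controls the agenda can influence which
policy wins. When voters respond to policy, control of the policy also
gives influence over who will agree with whom in later elections. This
second kind of influence looks weak. A policy is a single point, all
voters respond to it by the same law, and the electorate may be
arbitrarily large.

\citet{mukherjee2026} studies this feedback in a spatial model. That
paper bounds the variance of voter positions through the \emph{winner
radius}, the distance from the policy to the farthest voter. Its
examples and simulations show that variance can fall while the gap
between two camps behaves differently. We take up the question behind
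those examples. Which electorates can policies produce from a given one,
and does a limit on the winner radius restrict them?

We work without shocks, in dimension $p\ge2$, with a smooth attractive
response that preserves the order of distances to the policy. We cap the
winner radius at $\rho$. At a given distance from the policy, the update
multiplies small radial separations by one factor and small angular
separations by another. Write $q$ for the larger factor and $\ell$ for
the smaller, and let $Q$ and $\Theta$ be the maxima of $q$ and of
$q^2/\ell$ over distances up to $\rho$. The number $Q$ is the worst case
of Mukherjee's contraction factor.

The paper has two main results. The first is a sharp threshold at
$\Theta=1$. Above it, policies can turn any electorate of distinct
voters into an exact scaled copy of any other, voter by voter, provided
the voters start in a ball of radius $\rho$ contained in the policy
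space. If the update expands volume at some permitted distance, every
target up to a fixed diameter is reached at full size. Below the
threshold, nearby voters move almost affinely forever, and almost no
coalition of a large random electorate can ever vote as a bloc against
the rest in a two-candidate election. The threshold does not depend on
the number of voters. It can be crossed while variance falls
geometrically under every permitted policy sequence.

The second result is a threshold at $Q=1$ for the number of elections
needed. Above it, polynomially many elections divide a random electorate
into any two prescribed camps, at a distance that does not depend on the
number of voters. This uses attraction alone. Below it, almost every
coalition takes a stretched-exponential number of elections, provided
the update is also smooth at the policy itself.
Table~\ref{tab:regimes} collects the bounds.

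\begin{table}[htbp]
\centering
\caption{The three regimes for $n$ voters drawn uniformly from a cube.
All entries hold with probability tending to one. The constructions use
the ball condition of Section~\ref{sec:prelim}. The lower bound applies
to almost every coalition and assumes smoothness at the policy.}
\label{tab:regimes}
\begin{tabular}{lll}
\toprule
Regime & Coalitions that can form & Elections needed\\
\midrule
$\Theta<1$ & at most $\exp(Cn^{p/(p+1)})$ & \\
$Q<1<\Theta$ & all $2^n$ & between $e^{c\sqrt n}$ and $e^{Cn}$\\
$Q>1$ & all $2^n$, as camps a fixed distance apart & at most $Cn^2\log n$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:prelim} introduces admissible policies and coalitions.
Section~\ref{sec:model} proves the results, and
Section~\ref{sec:examples} evaluates the thresholds for specific
responses.

\subsection{Related Work}

\paragraph{Agenda control and changing preferences.}
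\citet{mckelvey1976} shows that, with Euclidean preferences and no
majority equilibrium, majority votes can lead from any policy to any
other. \citet{feld1989} give geometric limits on this power.
Theorem~\ref{thm:reshape} is an analogous reachability statement in
which the electorate is the object being moved. The idea that governing
parties shape preferences appears in \citet{dunleavy1981}, and
\citet{parkes2013} model decisions that change later preference
profiles. \citet{hazla2024} study polarization under messages broadcast
to all agents. Their update is a linear map followed by normalization,
so it does not change which groups can be separated by a hyperplane
through the origin. The dispersion results of \citet{mukherjee2026} are
upper bounds, together with an exact analysis of two point-mass camps.

\paragraph{Steering many points with one control.}
\citet{cuchiero2020} and \citet{agrachev2022} construct continuous-time
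systems that steer arbitrary finite configurations. \citet{cheng2023}
prove this for every affine-invariant family of vector fields that
contains a nonlinear field. In those systems a field can be applied for
an arbitrarily short time and with either sign. We have only translates
of one fixed map, and all of them may be strict contractions. Our results
show that nonlinearity is then insufficient. Once we have produced linear
maps and a quadratic shear, we finish with the bracket argument used in
that literature and in the theory of shears \citep{andersen1992}.

\paragraph{Compositions of contractions.}
The inequality $q^2<\ell$ is the one-half pinching condition for
nonstationary linearization \citep{guysinsky1998,sadovskaya2005}; see
\citet{kalinin2020} for an account. Proposition~\ref{prop:affine} is an
elementary version of that known estimate. The use of rescaled iterates
to produce polynomial maps also has precedents in dynamics, for example
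\citet{turaev2003}. What we add is that a strict failure of pinching at
a single distance already gives control of the whole electorate, together
with upper and lower bounds on the time this takes.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Admissible policies}
The policy space is a closed convex set $\Omega\subseteq\R^p$ with
$p\ge2$. At the start of round $t$, the $n\ge2$ voters are at
$x_{1,t},\ldots,x_{n,t}\in\Omega$, and a policy $w_t\in\Omega$ is
implemented. Fix $\rho>0$. A policy sequence is \emph{admissible} if
\[
 R_t=\max_i\norm{x_{i,t}-w_t}\le\rho
\]
in every round. Our negative results cover all admissible sequences.
They therefore cover every voting rule and every candidate dynamics that
respects the cap.

Our constructions select policies directly. For them we assume the
\emph{ball condition}: $\Omega$ contains the closed ball $\B$ of radius
$\rho$ about the origin, and the voters start at distinct points of $\B$.

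\subsection{Coalitions and random electorates}
A coalition $I\subseteq\{1,\ldots,n\}$ \emph{forms} at time $t$ if some
nonconstant affine function is positive at $x_{i,t}$ for $i\in I$ and
negative for $i\notin I$. Equivalently, there are two platforms in $\R^p$
such that the members of $I$ are closer to the first and all other voters
are closer to the second.

A \emph{random electorate} consists of $n$ independent uniform points in
a fixed cube $K\subseteq\Omega$. An event holds \emph{with high
probability} if its probability tends to one as $n\to\infty$. Policies
may depend on the electorate drawn. The positive constants $c,C,\Delta$
in our theorems depend only on $p$, $\rho$, $K$ and the voter response.
The values of $c$ and $C$ may change from line to line.

\section{Model and Analysis}
\label{sec:model}

We first show that pinching limits the coalitions that can form. We then
construct policy sequences that exploit its failure, and we bound their
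length from both sides.

\subsection{Voter updates and local factors}
We use the winner-only update of \citet{mukherjee2026} with zero shocks,
\begin{equation}
 x_{i,t+1}=x_{i,t}+g(\norm{x_{i,t}-w_t})(w_t-x_{i,t}).
 \label{eq:update}
\end{equation}
A voter at distance $d$ from the policy ends at distance
$f(d)=d(1-g(d))$. Throughout, we assume that on some interval
$[0,\rho']$ with $\rho'>\rho$,
\begin{equation}
 g\text{ is }C^\infty,\qquad 0<g<1,\qquad f'>0 .
 \label{eq:standing}
\end{equation}
The \emph{radial factor} is $\alpha(d)=f'(d)$ and the \emph{angular
factor} is $\beta(d)=1-g(d)$. Put
\begin{equation}
 q=\max\{\alpha,\beta\},\quad \ell=\min\{\alpha,\beta\},\quad
 \theta=\frac{q^2}{\ell},\qquad
 Q=\max_{[0,\rho]}q,\quad \Theta=\max_{[0,\rho]}\theta .
 \label{eq:thresholds}
\end{equation}
Since $q\le\theta$, we have $Q\le\Theta$.

Relative to the policy, the update is $F(z)=\beta(\norm z)z$. For a unit
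vector $u$,
\[
 DF(du)=\alpha(d)uu^{\top}+\beta(d)(\Id-uu^{\top}).
\]
The map $F$ is smooth away from zero, and $DF$ is Lipschitz on the ball
of radius $\rho'$. Also $F$ maps each ball centered at zero bijectively
onto another such ball. The mean value inequality for $F$ and its inverse
gives, with $\lo=\min_{[0,\rho]}\ell$,
\begin{equation}
 \lo\norm{z-z'}\le\norm{F(z)-F(z')}\le Q\norm{z-z'}
 \qquad(z,z'\in\B).
 \label{eq:bilip}
\end{equation}
Thus each admissible round multiplies voter variance by at most $Q^2$,
as in Theorem 2 of \citet{mukherjee2026}. If a reference point is at
position $b$ relative to the policy, displacements from that point are
updated by
\[
 \Phi_b(z)=F(b+z)-F(b).
\]

\subsection{Coalitions below the first threshold}

\begin{proposition}[Nearly affine motion]
\label{prop:affine}
Suppose $\Theta<1$. Let $x_t$ and $x'_t$ follow \eqref{eq:update} and
stay within $\rho$ of the policies. Put $z_t=x'_t-x_t$ and
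$L_t=DF(x_{t-1}-w_{t-1})\cdots DF(x_0-w_0)$. Then for every $t$,
\[
 \norm{L_t^{-1}z_t-z_0}\le C\norm{z_0}^2 .
\]
\end{proposition}

\begin{proof}
Let $q_t,\theta_t$ be the values of $q,\theta$ at $\norm{x_t-w_t}$. Write
$z_{t+1}=DF(x_t-w_t)z_t+r_t$, where $\norm{r_t}\le C\norm{z_t}^2$. By
\eqref{eq:bilip}, $\norm{z_t}\le2\rho Q^t$, so
$\norm{z_{t+1}}\le q_t(1+CQ^t)\norm{z_t}$. Since $Q<1$, this gives
$\norm{z_t}\le Cq_0\cdots q_{t-1}\norm{z_0}$. Therefore
\[
 \norm{L_{t+1}^{-1}z_{t+1}-L_t^{-1}z_t}=\norm{L_{t+1}^{-1}r_t}
 \le C\theta_0\cdots\theta_{t-1}\norm{z_0}^2\le C\Theta^t\norm{z_0}^2 .
\]
Summing over $t$ proves the claim.
\end{proof}

The constant is independent of the horizon. Consequently, a dividing line
in any later election traces back to a surface of bounded curvature in
the original electorate.

\begin{theorem}[Few coalitions]
\label{thm:few}
Suppose $\Theta<1$. For a random electorate, with high probability, at
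most $\exp(Cn^{p/(p+1)})$ coalitions form in total over all admissible
sequences and all times.
\end{theorem}

\begin{proof}
Align the axes with $K$ and cut it into $k^p$ equal cells, where
$k=\lceil n^{1/(p+1)}\rceil$. By the Chernoff bound, with high
probability every cell holds between $1$ and $Ck$ voters. Choose
$\delta>0$ with $\theta<1$ on $[0,\rho+\delta]$. For large $n$, each
point of $K$ is within $\delta$ of a voter. By induction its trajectory
stays within $\delta$ of that voter, because $F$ contracts the ball of
radius $\rho+\delta$. Hence Proposition~\ref{prop:affine}, with cap
$\rho+\delta$, applies to every pair of points of $K$.

Let $W$ send initial positions to positions at time $t$, and let
$h(x)=\langle v,W(x)\rangle-b$ with $v\ne0$ define a coalition. If
$x,y\in K$ are zeros of $h$, the proposition gives
\[
 |\langle\nu_x,y-x\rangle|\le C\norm{y-x}^2,
 \qquad \nu_x=\frac{DW(x)^{\top}v}{\norm{DW(x)^{\top}v}}.
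\]
Divide $K$ into a bounded number of patches of diameter at most
$1/(2C\sqrt p)$. Classify each zero $x$ by its patch and by an index $j$
with $|\langle\nu_x,e_j\rangle|\ge1/\sqrt p$. For two zeros in one class,
write $y-x=ae_j+z$ with $z\perp e_j$. Then
$|a|/\sqrt p\le\norm z+(|a|+\norm z)/(2\sqrt p)$, so
$|a|\le(2\sqrt p+1)\norm z$. A class therefore meets a bounded number of
cells in each column parallel to $e_j$. It follows that $h$ has a zero in
only $O(k^{p-1})$ cells.

To specify the coalition, label each cell as positive, negative or
containing a zero, and give the membership of the $O(k^p)$ voters in
cells of the third kind. There are $e^{O(k^p)}$ such descriptions.
\end{proof}

The same conclusion holds for Pareto efficient policies, which are the
policies in the convex hull of the current voters. The policy that
minimizes the winner radius over $\Omega$ is one of them.

\begin{corollary}[Pareto efficient policies]
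\label{cor:pareto}
Let $\rho\ge\operatorname{diam}K$, with no condition on $\Theta$. The
bound of Theorem~\ref{thm:few} holds for the coalitions formed by
sequences of Pareto efficient policies.
\end{corollary}

\begin{proof}
Let $K_t$ be the convex hull of the image of $K$ at time $t$, and let
$\bar\beta=\max_{[0,\rho]}\beta<1$. Since $w_t\in K_t$, we have
$K_{t+1}\subseteq w_t+\bar\beta(K_t-w_t)$. Hence
$\operatorname{diam}K_t\le\rho\bar\beta^t$. As $\theta(0)=\beta(0)<1$,
both $\norm{z_t}$ and $\theta_0\cdots\theta_{t-1}$ decay geometrically,
uniformly over starting points in $K$. The proof of
Proposition~\ref{prop:affine} needs only these two facts, and the
counting argument is unchanged.
\end{proof}

\subsection{Reshaping above the first threshold}
\label{sec:reshape}

Assume $\Theta>1$ and the ball condition. Our constructions begin by
holding the policy at the origin until the electorate is small. The next
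lemma, which is Koenigs's classical linearization argument, shows that
this changes ratios of distances only by a bounded factor.

\begin{lemma}
\label{lem:gather}
Let $G$ be a bi-Lipschitz map with Lipschitz derivative on a closed ball
about zero. Suppose $DG(0)=\lambda\Id$ with $\lambda>0$, and
$\norm{G(z)}\le\lambda_1\norm z$ with $\lambda_1<1$. Then the maps
$\lambda^{-t}G^t$, $t\ge0$, are uniformly bi-Lipschitz.
\end{lemma}

\begin{proof}
We have $\norm{G(z)-G(z')-\lambda(z-z')}\le
C\max\{\norm z,\norm{z'}\}\norm{z-z'}$. Step $t$ therefore multiplies the
distance between two orbits by $\lambda(1+O(\lambda_1^t))$. Use the
bi-Lipschitz bound for a fixed number of initial steps and the convergent
product for the rest.
\end{proof}

\subsubsection{Alternating policies}
Fix $d\in(0,\rho)$ with $\theta(d)>1$, and write $\alpha=\alpha(d)$ and
$\beta=\beta(d)$. Since $\beta<1$, there are two cases:
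\[
 \text{(R)}\quad \alpha>\beta\text{ and }\alpha^2>\beta,
 \qquad\qquad
 \text{(A)}\quad \alpha<\beta^2 .
\]
Choose a reference voter, at position $o$. For a unit vector $u$, a
\emph{block} consists of two rounds. The policy $o-du$ moves the
reference voter to $o'=o-g(d)du$, and the policy $o'+du$ moves that voter
back to $o$. Displacements from the reference voter are updated by
\[
 E_u=\Phi_{-du}\circ\Phi_{du}.
\]
A \emph{rest} is one round with policy $o$, and it updates displacements
by $F$. A \emph{word} is a finite composition of blocks and rests. All
its policies are within $d$ of $o$. Hence there is a constant $r_0>0$
such that a word is admissible whenever $\norm o\le\rho-d$ and the
displacements stay below $r_0$.

Put $A=\alpha^2$, $B=\beta^2$ and $\omega=(AB^{p-1})^{1/p}$. The map
$E_u$ is smooth near zero and preserves every linear subspace containing
$u$. Its derivative at zero is
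\[
 J_u=Auu^{\top}+B(\Id-uu^{\top}).
\]
For $z\perp u$ we have
$\Phi_{\pm du}(z)=\beta z\pm\frac12\beta'(d)\norm z^2u+O(\norm z^3)$, and
$\beta'(d)=(\alpha-\beta)/d$. Composing the two expansions gives
\begin{equation}
 E_u(z)=Bz+\zeta\norm z^2u+O(\norm z^3)\quad(z\perp u),\qquad
 \zeta=\frac{(\alpha-\beta)(\alpha-\beta^2)}{2d}.
 \label{eq:bend}
\end{equation}
In both cases $\zeta\ne0$.

We compare words with polynomial maps after a change of scale. Let
$(H_\tau)$ be a family of polynomial maps of $\R^p$ that fix zero, with
bounded degree and with coefficients continuous in a parameter $\tau$
from a compact set. Call the family \emph{realizable} if there is
$\kappa\in(0,1)$ with the following property. For every $r$ and all
sufficiently small $s>0$, there are a scale
$s'\in[s^{1/\kappa},s^\kappa]$, independent of $\tau$, and words $W_\tau$
of at most $\kappa^{-1}\log(1/s)$ rounds such that
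\begin{equation}
 \norm{W_\tau(s\xi)/s'-H_\tau(\xi)}\le s^\kappa\qquad(\norm\xi\le r).
 \label{eq:realize}
\end{equation}
We also require that $W_\tau(s\xi)$ be continuous in $(\tau,\xi)$ and
that all intermediate displacements have norm at most $s^\kappa$.

Realizable families are closed under composition: apply the second family
at scale $s'$ on a larger ball, and decrease $\kappa$. They are also
closed under orthogonal conjugation, since $OE_uO^{-1}=E_{Ou}$.

\begin{lemma}[Linear maps]
\label{lem:linear}
For a traceless matrix $X$, the family $e^{\tau X}$ is realizable on any
compact interval of $\tau$. We can use a fixed number $N$ of blocks, with
$s'=\omega^Ns$.
\end{lemma}

\begin{proof}
The matrices $\hat J_u=J_u/\omega$ have determinant one, and their
product over an orthonormal basis is $\Id$. Thus each $\hat J_u^{-1}$ is
a product of such matrices. Consider a list of directions whose product
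is $\Id$. The differential of the product with respect to the directions
has as its image a space of traceless matrices. Concatenating two lists
adds these spaces, so one list has an image $\mathcal V$ that contains
all the others.

Applying an orthogonal map to that list shows that $\mathcal V$ is
invariant under orthogonal conjugation. Attaching $\hat J_u$ at one end
and its inverse at the other shows invariance under conjugation by $J_u$.
Turning $e_1$ toward $e_2$ in the leftmost factor of
$\hat J_{e_1}\cdots\hat J_{e_p}$ gives
\[
 (A-B)\bigl(B^{-1}e_1e_2^{\top}+A^{-1}e_2e_1^{\top}\bigr)\in\mathcal V .
\]
Conjugation by $J_{e_1}$ multiplies the two terms by the different
numbers $A/B$ and $B/A$. Hence $e_1e_2^{\top}\in\mathcal V$, and its
orthogonal conjugates span all traceless matrices.

By the implicit function theorem, every matrix of determinant one near
$\Id$ is a product of fixed length whose directions depend continuously
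on the matrix. Write $e^{\tau X}=(e^{\tau X/m})^m$ with $m$ large and
fixed. The resulting word sends $s\xi$ to
$\omega^Ns\,e^{\tau X}\xi+O(s^2)$.
\end{proof}

The next lemma is where $\theta(d)>1$ is used. We flatten the electorate
until its thickness is comparable to the square of its length. The
quadratic term in \eqref{eq:bend} then moves voters across the full
thickness. When we restore the original proportions, that bend remains.
The two maps that do this are
\[
 \cS=E_{e_1},\qquad \cU=E_{e_p}\circ\cdots\circ E_{e_2},
\]
with $D\cS(0)=\operatorname{diag}(A,B,\ldots,B)$ and
$D\cU(0)=\omega^pD\cS(0)^{-1}$.

\begin{lemma}[A quadratic shear]
\label{lem:shear}
The family $\xi\mapsto\xi+\tau\xi_1^2e_2$ is realizable on any compact
interval of $\tau$. The projection $\xi\mapsto\xi_1e_1$ is also
realizable.
\end{lemma}

\begin{proof}
Let $V=\R e_1$ in case (R) and $V=e_1^\perp$ in case (A). Put
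$\vartheta=\theta(d)^2>1$, and let $k$ be the largest integer with
$s\vartheta^k\le1$. We use the word $\cU^k\circ\cS^k$.

Let $L_j$ be $s$ times the derivative at zero of the composition of the
first $j$ of these $2k$ maps. It acts by a scalar $\lambda_j$ on $V$ and
by a scalar $h_j\le\lambda_j$ on $V^\perp$. Put
$\nu_j=\lambda_j^2/h_j$, so $\nu_0=s$. Each $\cS$ multiplies $\nu_j$ by
$\vartheta$. Each $\cU$ multiplies it by $\omega^p/\vartheta$, which is
$B^p/A<1$ in case (R) and $A^2B^{p-3}<1$ in case (A). Therefore
\[
 \nu_j\le1,\qquad \nu_k>1/\vartheta,\qquad \textstyle\sum_j\nu_j=O(1).
\]
For $j\le k$ we have $h_j\le s$, and hence $\lambda_j\le\sqrt s$. Each
$\cU$ multiplies $\lambda_j$ by $B^{p-1}<1$ in case (R) and by
$AB^{p-2}<1$ in case (A). So $\lambda_j\le\sqrt s$ throughout.

Write the displacement after $j$ maps as $L_j\xi^j$, and let $\mathcal T$
be the next map. Let $\cQ_{\mathcal T}:V\to V^\perp$ be the $V^\perp$
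component of the quadratic term of $\mathcal T|_V$, divided by the
eigenvalue of $D\mathcal T(0)$ on $V^\perp$. While $\xi^j$ stays bounded,
Taylor's formula gives
\begin{equation}
 \xi^{j+1}=\xi^j+\nu_j\cQ_{\mathcal T}(\xi^j_V)+O(\lambda_j),
 \label{eq:step}
\end{equation}
where $\xi_V$ is the component in $V$. Indeed, the nonlinear terms in $V$
contribute $O(\lambda_j^2/\lambda_j)$. In $V^\perp$, the remaining
quadratic terms contribute $O(\lambda_jh_j/h_j)$, and the cubic remainder
contributes $O(\lambda_j^3/h_j)=O(\nu_j\lambda_j)$. The errors sum to
$O(k\sqrt s)=o(1)$, and the main term does not change $\xi_V$. Since
$\sum_j\nu_j=O(1)$, induction shows that $\xi^j$ does stay bounded.

In case (R), $\cS$ preserves $V$, so $\cQ_\cS=0$. By \eqref{eq:bend},
$\cQ_\cU(\xi_V)=\xi_1^2v$ for a vector $v\perp e_1$ whose second
coordinate is $\zeta/A\ne0$. In case (A), $\cU$ preserves $V$, so
$\cQ_\cU=0$, while $\cQ_\cS(\xi_V)=(\zeta/A)\norm{\xi_V}^2e_1$. Call the
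nonzero map $\cQ$. Summing \eqref{eq:step} gives
\[
 \cU^k\cS^k(s\xi)=s\omega^{pk}\bigl(\xi+c_s\cQ(\xi_V)+O(k\sqrt s)\bigr).
\]
Here $c_s$ is the sum of the $\nu_j$ over one half of the word, so it
lies in a fixed compact subinterval of $(0,\infty)$. The new scale
$s\omega^{pk}=\lambda_{2k}$ lies in $[s^C,\sqrt s]$, and intermediate
displacements are $O(\sqrt s)$.

Let $X$ be the traceless matrix equal to $\Id$ on $V$ and to $-m\Id$ on
$V^\perp$, where $m>0$. Applying $e^{\sigma X}$ before the word and
$e^{-\sigma X}$ after it multiplies the coefficient of $\cQ$ by
$e^{(2+m)\sigma}$. The scale in Lemma~\ref{lem:linear} does not depend on
$\sigma$, so we may choose $\sigma$ after the coefficient is known. This
realizes $\xi+\tau\cQ(\xi_V)$ on compact intervals of positive $\tau$.
Conjugation by $-\Id$ changes the sign of $\tau$, and composition adds
coefficients. We thus obtain every compact interval.

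In case (R), an orthogonal conjugation gives the stated shear. In case
(A), apply $\operatorname{diag}(\frac12,2,1,\ldots,1)$ before the map
with coefficient $\tau$ and its inverse afterward, and then apply the map
with coefficient $-2\tau$. The result is
$\xi+6\tau(\zeta/A)\xi_2^2e_1$. Exchanging the first two coordinates
gives the stated shear.

For the projection, one of $D\cS(0)$ and $D\cU(0)$ has the form
$\operatorname{diag}(a,b,\ldots,b)$ with $a>b$. Apply the corresponding
map $k=\lfloor\epsilon\log(1/s)\rfloor$ times and put $s'=a^ks$. The
error in \eqref{eq:realize} is $O((b/a)^k+C^ks)$. For a small fixed
$\epsilon$, this is at most a positive power of $s$.
\end{proof}

\subsubsection{Reaching a prescribed electorate}
Let $\cM$ be the set of ordered lists of $n-1$ distinct nonzero points of
$\R^p$. These are the possible lists of displacements from the reference
voter. Maps of $\R^p$ act on such lists point by point.
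Appendix~\ref{app:transitive} derives the following statement from
Lemmas~\ref{lem:linear} and~\ref{lem:shear}.

\begin{lemma}
\label{lem:transitive}
For $x\in\cM$ and compact $Y\subset\cM$, there are a realizable family
$(H_\tau)$ and $\epsilon>0$ such that every continuous function of $\tau$
uniformly within $\epsilon$ of $\tau\mapsto H_\tau(x)$ takes every value
in $Y$.
\end{lemma}

\begin{theorem}[Exact reshaping]
\label{thm:reshape}
Suppose $\Theta>1$ and the ball condition holds. For any distinct
$y_1,\ldots,y_n\in\R^p$, there are an admissible sequence, a time $T$ and
a number $a>0$ such that
\[
 x_{i,T}-x_{j,T}=a(y_i-y_j)\qquad\text{for all }i,j .
\]
If $\alpha(d)\beta(d)^{p-1}>1$ for some $d\le\rho$, we can take $a=1$ for
every target of diameter at most $\Delta$, where $\Delta>0$ does not
depend on $n$.
\end{theorem}

\begin{proof}
Take voter $1$ as the reference and let $y=(y_i-y_1)_{i\ge2}\in\cM$. Hold
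the policy at the origin for $t$ rounds and put $s=\beta(0)^t$. These
rounds are admissible, and $x_{1,t}\to0$. By Lemma~\ref{lem:gather}, the
lists $((x_{i,t}-x_{1,t})/s)_{i\ge2}$ lie in a compact subset of $\cM$.
Along a subsequence they converge to some $x\in\cM$.

Apply Lemma~\ref{lem:transitive} with $Y=\{y\}$. For large $t$ in the
subsequence, the words $W_\tau$ are admissible. The displacements they
produce, divided by $s'$, are continuous in $\tau$ and within $\epsilon$
of $H_\tau(x)$. For some $\tau$ they therefore equal $y$ exactly. This
proves the first statement with $a=s'$.

For the second, choose $d\in(0,\rho)$ with $\alpha\beta^{p-1}>1$. Then
$\alpha>1$, so $\theta(d)>1$. The word $\mathcal E=\cU\circ\cS$ has
derivative $\lambda\Id$ at zero, with $\lambda=\omega^p>1$. Its local
inverse satisfies Lemma~\ref{lem:gather} on a small ball of radius
$\Delta$. We also take $\Delta$ small enough that $\mathcal E$ is
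admissible on this ball. If the target has diameter at most $\Delta$,
then
\[
 \{\lambda^k\mathcal E^{-k}(y)/\chi:\ k\ge0,\ 1\le\chi\le\lambda\}
\]
has compact closure $Y$ in $\cM$. Use this $Y$ in the argument above.
Once $s'$ is known, choose $k$ with $\chi=\lambda^ks'\in[1,\lambda]$. We
can then reach the displacements
$s'\lambda^k\mathcal E^{-k}(y)/\chi=\mathcal E^{-k}(y)$ exactly. Applying
$\mathcal E^k$ gives $y$.
\end{proof}

An electorate that can reach every shape can form every coalition. By
Theorem~\ref{thm:few}, the conclusion of Theorem~\ref{thm:reshape}
therefore fails for large random electorates whenever $\Theta<1$.

\subsection{Upper bounds on the number of elections}
To form a coalition in a controlled number of rounds, we project the
voters onto a line and fold the line repeatedly. A \emph{fold} is a map
$v\mapsto Z(v+bv^2)$ of $\R$ with $|b|\le2$ and \emph{gain} $Z\ge1$.
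Appendix~\ref{app:fold} proves the following lemma.

\begin{lemma}
\label{lem:fold}
Let $0=v_1<\cdots<v_n=1$ have gaps at least $\gamma$. Let
$y_i\in\{0,1\}$ with $y_1=0$, and let $0<\epsilon<1$. There are $2(n-1)$
folds whose composition sends each $v_i$ to within $\epsilon$ of $y_i$.
All intermediate values lie in $[-2,2]$, and the logarithm of the product
of the gains is $O(n\log n+\log(1/(\gamma\epsilon)))$.
\end{lemma}

\begin{theorem}[Forming a prescribed coalition]
\label{thm:upper}
Assume the ball condition. Let the initial distances between voters be at
least $\gamma\in(0,1)$, let $0<\epsilon<1$, and put
$\Lambda=n\log n+\log(1/(\gamma\epsilon))$.
\begin{enumerate}
\item[(a)] If $\Theta>1$, every coalition can be formed in at most
$C^n\Lambda$ admissible rounds.
\item[(b)] If $Q>1$, every coalition can be formed in at most $Cn\Lambda$
admissible rounds. At that time its members and the other voters can be
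made to occupy two sets of diameter at most $\epsilon$ at distance at
least $\Delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $\epsilon$ is below a small constant. In part (b) we
choose $d$ with $\alpha(d)>1$, which is possible because $\beta<1$. The
family
\[
 \xi\mapsto(\xi_1+b\xi_1^2)e_1,\qquad |b|\le2,
\]
is realizable: project, shear, add the second coordinate to the first,
and project again. Let $\kappa$ be its exponent, and use $r=3$ in
\eqref{eq:realize}.

Hold the policy at the origin for $\lceil C_1\Lambda\rceil$ rounds, with
$C_1$ a large constant. By Lemma~\ref{lem:gather}, the smallest distance
between voters is then at least $c\gamma$ times the diameter. A uniform
unit vector has inner product below $c/n^2$ in absolute value with a
given unit vector with probability $O(c/n^2)$. For small $c$, some
direction within $45$ degrees of a diameter avoids this event for every
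pair of voters. Take that direction as $e_1$, and take the voter with the
smallest first coordinate as the reference. Let $s_0$ be the range of the
first coordinates. Each displacement is $s_0\xi$ with $\norm\xi\le2$, and
the values $\xi_1$ run from $0$ to $1$ with gaps at least $c\gamma/n^2$.
Also $\log(1/s_0)$ is of order $C_1\Lambda$.

Apply Lemma~\ref{lem:fold} to these values, with label $0$ for the side
of the partition containing the reference voter. The product of the gains
is $e^{O(\Lambda)}$, with a constant independent of $C_1$.

To carry out a fold with gain $Z$ at a scale $s\le s_0$, apply the word
for its coefficient $b$ and declare the new scale to be $s'/Z$. The error
in the new coordinates is at most $Zs^\kappa$. Then rest until the scale
is at most $s_0$, multiplying it by $\beta(0)$ at each rest. This adds an
error $O(s^\kappa)$, because
\[
 F^j(z)=z\prod_{i<j}\beta(\norm{F^i(z)})=\beta(0)^jz\,(1+O(\norm z))
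\]
uniformly in $j$. A fold is $13Z$-Lipschitz on $[-3,3]$, so the
accumulated errors satisfy
$\delta_{j+1}\le CZ_j(\delta_j+s_0^\kappa)$, starting from zero. They are
at most $s_0^\kappa e^{O(\Lambda)}\le\epsilon$ when $C_1$ is large. In
particular, the coordinates stay in the ball of radius $3$. At the end,
the coordinates of voter $i$ are within $2\epsilon$ of $y_ie_1$, and the
coalition has formed. Since $Z\le1/s_0$, each fold multiplies $\log(1/s)$
by at most a constant. This proves (a).

For (b) we restore the scale after every fold. Now $A>1>B$. There is a
small constant $r_1>0$ such that $A^k\norm z\le r_1$ implies
\begin{equation}
 \norm{\cS^k(z)}\le2A^k\norm z,\qquad
 \norm{D\cS^k(z)}\le2A^k,\qquad
 \norm{\cS^k(z)-J_{e_1}^kz}\le CA^{2k}\norm z^2 .
 \label{eq:stretch}
\end{equation}
The first two bounds follow by induction from
$\norm{D\cS(z)}\le A(1+C\norm z)$, since the norms along the orbit sum to
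$O(r_1)$. The third follows by summing the propagated errors
$CA^{k-1-j}A^{2j}\norm z^2$ over $j<k$.

After each fold and its rests, apply $\cS$ until the scale lies in
$(s_0/A,s_0]$, multiplying it by $A$ each time. By \eqref{eq:stretch},
this preserves the first coordinate and shrinks the others, up to an
error $O(s_0)$. The error recursion is unchanged, and every fold now
takes $O(\Lambda)$ rounds.

Finally, at the terminal scale $s$, apply $\cS^k$ with $k$ maximal
subject to $2A^ks\le r_1$. By \eqref{eq:stretch}, every displacement ends
within $2r_1\epsilon$ of $0$ or of $\cS^k(se_1)$, according to its label.
The second point has norm at least $A^ks/2\ge r_1/(4A)$. For small $r_1$
these rounds are admissible, and we can take $\Delta=r_1/(8A)$.
\end{proof}

For a random electorate with $K\subseteq\B\subseteq\Omega$, we can take
$\gamma=n^{-2}$ with high probability. This gives the upper bounds in
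Table~\ref{tab:regimes}, even with $\epsilon=e^{-n}$. The condition $Q>1$
is necessary for the separation in part (b). If $Q\le1$, no distance
between voters ever grows.

\subsection{A lower bound under contraction}
When $Q<1$, the scale cannot be restored. By round $t$ the electorate is
so small that the next $t$ rounds together act like one polynomial map of
bounded degree. A sequence of $T$ elections therefore acts like
$O(\log T)$ such maps, and this limits the coalitions it can form.

We use the bound of \citet{warren1968} in the form given by
\citet{goldberg1995}. If $S\ge N$, then $S$ real polynomials of degree at
most $M\ge1$ in $N$ variables take at most $(8eMS/N)^N$ sign vectors in
$\{-,0,+\}^S$.

\begin{theorem}[Slow formation]
\label{thm:lower}
Suppose $Q<1$ and $F$ is $C^\infty$ also at zero, as holds when $g$ is a
smooth function of $d^2$. For a random electorate, with high probability,
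at most $e^{-cn}2^n$ coalitions can be formed within $e^{c\sqrt n}$
admissible rounds.
\end{theorem}

\begin{proof}
Choose $\delta\in(0,1/10)$ so that $K$ contains a ball $K_0$ of radius
$\delta$ and the singular values of $DF$ on the ball of radius
$\rho+4\delta$ lie in an interval $[\ell_*,q_*]\subset(0,1)$. Suppose
$K_0$ contains a voter. The trajectory of the center of $K_0$ then stays
within $\rho+\delta$ of the policies. We measure positions from that
trajectory. They evolve by
$W_t=\Phi_{b_{t-1}}\circ\cdots\circ\Phi_{b_0}$ with
$\norm{b_j}\le\rho+\delta$.

On the ball $U$ of radius $3\delta$, every such composition fixes zero
and multiplies distances by a factor in $[\ell_*^t,q_*^t]$. It is an open
map. Hence, if a ball of radius $r$ about $y$ lies in $U$, its image
contains the ball of radius $\ell_*^tr$ about $W_t(y)$. Moreover,
\begin{equation}
 \norm{D^jW_t}\le C_jq_*^t\quad\text{on }U,\text{ for every }j\ge1 .
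 \label{eq:derivatives}
\end{equation}
This follows by induction on $j$. The chain rule gives
$\norm{D^jW_{t+1}}\le q_*\norm{D^jW_t}+Cq_*^{2t}$, because every other
term contains at least two derivatives of $W_t$ of lower order.

\emph{Step 1: polynomial approximation.}
Fix $k\ge2$ with $q_*^{k+1}\le\ell_*^{p+2}/e$. Consider a coalition that
forms at a time $t\le2^m$. Put $t_j=2^jam$, where $a$ is a large integer
constant chosen below. Let $V_j=W_{\min(t_j,t)}$, so that $V_m=W_t$. Let
$P_j$ be the Taylor polynomial of degree $k$ at zero of the composition
from time $\min(t_j,t)$ to time $\min(t_{j+1},t)$. If $t_j\ge t$, it is
the identity and makes no error. Otherwise \eqref{eq:derivatives} gives
\[
 \norm{P_j(V_j(y))-V_{j+1}(y)}\le Cq_*^{(k+1)t_j}\qquad(y\in U).
\]
Starting from $\norm{y^0}\le2\delta$, we can therefore solve
$V_{j+1}(y^{j+1})=P_j(V_j(y^j))$ successively, with
\[
 \norm{y^{j+1}-y^j}\le Cq_*^{(k+1)t_j}\ell_*^{-2t_j}
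 \le C(\ell_*^p/e)^{t_j}.
\]
The total movement is at most $\eta=C(\ell_*^p/e)^{t_0}$, which is below
$\delta$ for large $a$. The map $y^0\mapsto y^m$ is continuous and moves
points by at most $\eta$. By Brouwer's theorem, each $x$ with
$\norm x\le\delta$ equals $y^m$ for some $y^0$ within $\eta$ of $x$. With
$P=P_{m-1}\circ\cdots\circ P_0$, we obtain $W_t(x)=P(z)$ for some $z$
within $\eta$ of $V_0(x)$.

The map $\Phi_b$ is $2$-Lipschitz in $b$. Round the at most $t_0$ vectors
$b_j$ in $V_0$ to a fixed $\eta/(2t_0)$-net of the ball of radius
$\rho+\delta$. This gives a composition $\tilde V$ within $\eta$ of
$V_0$, taken from a fixed list of $e^{O(m^2)}$ maps. Let $H$ be the
composition of $P$ with the affine function that defines the coalition.
The membership of a voter at $x\in K_0$ is the sign of $H$ at some point
within $2\eta$ of $\tilde V(x)$. The polynomial $H$ is nonzero and has
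degree at most $M=k^m$. Its coefficients are polynomials of degree at
most $2M$ in $N=O(m)$ parameters, namely the coefficients of the $P_j$
and of the affine function.

\emph{Step 2: reading membership from a grid.}
Let $\Gamma=\eta\mathbb Z^p\cap[-1,1]^p$ and $L=1/(6p\eta)$. Call
$\xi\in\Gamma$ \emph{regular} if
\[
 |\partial_iG(\xi)|\le L|G(\xi)|
\]
for every $i$ and every partial derivative $G$ of $H$ of order
$0,\ldots,M$. At a regular point,
$|\partial^\nu H(\xi)|\le L^{|\nu|}|H(\xi)|$ for all multi-indices $\nu$.
In particular $H(\xi)\ne0$. Taylor's formula gives
$|H(z)-H(\xi)|\le(e^{1/2}-1)|H(\xi)|$ whenever
$\norm{z-\xi}_1\le3p\eta$. Let $\xi(x)$ be the grid point nearest
$\tilde V(x)$. If $\xi(x)$ is regular, the sign of $H(\xi(x))$ therefore
gives the membership of a voter at $x$.

On a grid line parallel to $e_i$, either $G$ vanishes identically and the
inequality holds, or $G$ has at most $M$ complex roots. In the second
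case, $|\partial_iG/G|$ is at most $M$ divided by the distance to the
nearest root. The inequality can then fail only within $M/L$ of a root,
and so at only $O(M^2)$ grid points of the line. There are $O(M^p)$
choices of $G$ and $O(\eta^{1-p})$ lines. The cells of irregular points
thus have total volume $O(M^{p+2}\eta)$. The map $\tilde V$ is injective
with Jacobian at least $\ell_*^{pt_0}$. Hence the points $x\in K_0$ with
$\xi(x)$ irregular have volume $O(k^{(p+2)m}e^{-am})$. We choose $a$ so
that this is at most half the volume of $K_0$ for every $m\ge1$.

\emph{Step 3: counting.}
A \emph{template} consists of a map $\tilde V$ from the list and the
labeling of $\Gamma$ as positive, negative or irregular produced by a
nonzero $H$ of the above form. The labeling is determined by the signs of
the quantities $H(\xi)$ and $L^2G(\xi)^2-(\partial_iG(\xi))^2$. These are
$e^{O(m)}$ polynomials of degree at most $4M$ in the $N$ parameters.
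Warren's bound leaves $e^{O(m^2)}$ templates, and this set does not
depend on the electorate.

Draw a coalition uniformly at random, independently of the electorate,
and let $\pi_0=\operatorname{vol}K_0/\operatorname{vol}K$. A fixed
template prescribes membership on at least half of $K_0$. Each voter
therefore contradicts it independently with probability at least
$\pi_0/4$. The probability that the coalition can be formed within $2^m$
rounds is at most
\[
 (1-\pi_0)^n+e^{Cm^2}(1-\pi_0/4)^n .
\]
This is exponentially small in $n$ when $m=\lfloor c\sqrt n\rfloor$ with
$c$ small. Markov's inequality, applied to the fraction of coalitions
that can be formed, completes the proof.
\end{proof}

\section{Examples}
\label{sec:examples}

Both thresholds can be read from the elasticity
$\varepsilon(d)=dg'(d)/g(d)$ of the response. Since
$\alpha=1-g(1+\varepsilon)$ and $\beta=1-g$,
\begin{equation}
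 \theta<1\iff-\frac{\sqrt{1-g}}{1+\sqrt{1-g}}<\varepsilon<1-g,
 \qquad\qquad q>1\iff\varepsilon<-1 .
 \label{eq:elasticity}
\end{equation}
For a weak response, the first interval is close to $(-\frac12,1)$.
Scaling down a response leaves its elasticity unchanged, so even a very
weak response can permit arbitrary reshaping.

\subsection{The baseline response allows few coalitions under every rule}
The baseline simulations of \citet{mukherjee2026} use
$g(d)=0.05+0.17d/\sqrt2$ on the unit square. With $\rho=\sqrt2$, every
policy sequence is admissible. On $[0,\sqrt2]$ we have
\[
 0\le\varepsilon\le17/22<0.78\le1-g .
\]
Hence $\Theta<1$, although the margin is small. For uniformly drawn
voters, Theorem~\ref{thm:few} applies to every rule on that square,
including the coverage and disagreement oracles of that paper.

\subsection{One response can pass through all three regimes}
Let influence fade with distance as $g(d)=g_0e^{-d^2/(2\sigma^2)}$, with
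$0<g_0<1$, and take $\Omega=\R^p$. Then $\varepsilon=-d^2/\sigma^2$, the
assumptions \eqref{eq:standing} hold, and $F$ is smooth at zero. By
\eqref{eq:elasticity},
\[
 \Theta<1\ \text{ if }\ \frac{\rho^2}{\sigma^2}<
 \frac{\sqrt{1-g_0}}{1+\sqrt{1-g_0}},\qquad
 Q<1<\Theta\ \text{ if }\ \frac12\le\frac{\rho^2}{\sigma^2}<1,\qquad
 Q>1\ \text{ if }\ \rho>\sigma .
\]
For large $d$ we also have
$\alpha\beta^{p-1}=(1+g(d^2/\sigma^2-1))(1-g)^{p-1}>1$. A sufficiently
large cap therefore gives the full-size conclusion of
Theorem~\ref{thm:reshape}. The voters respond in the same way in all of
these cases, and only the permitted winner radius changes.

\section{Conclusion}

A cap on the winner radius governs which electorates can arise, as well
as how fast their variance falls. Below the threshold $\Theta=1$, few
coalitions of a random electorate can ever form. Above it, under the ball
condition, every arrangement of distinct voters can be reached up to
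scale. A variance bound does not detect this change, because it can occur
while all distances contract. The contraction threshold $Q=1$ marks a
second change, beyond which any prescribed division can be produced in
polynomial time and at a fixed separation. Pareto efficiency limits the
coalitions on either side of both thresholds.

The constructions use exact knowledge of voter positions, a common
response, precise policies and no shocks. We make no claim that they
survive noise of fixed size. We have not settled the boundary case
$\Theta=1$ or the time needed when $Q=1$, and the middle regime leaves a
gap between $e^{c\sqrt n}$ and $e^{Cn}$.

\appendix
\section{Moving finite configurations with shears}
\label{app:transitive}

\begin{proof}[Proof of Lemma~\ref{lem:transitive}]
Call the traceless linear vector fields and the field $\xi_1^2e_2$
\emph{generators}, and let $\mathcal G$ be the group generated by their
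flows. It contains $SL_p(\R)$. By Lemmas~\ref{lem:linear}
and~\ref{lem:shear}, any finite product of generator flows, with times in
compact intervals, is a realizable family.

Let $\mathcal W$ be the span of the push-forwards of generators by
elements of $\mathcal G$. For a generator $X$ and $X'\in\mathcal W$, the
push-forwards of $X'$ by the flow of $X$ have bounded degree. They lie in
a finite-dimensional subspace of $\mathcal W$, and differentiation gives
$[X,X']\in\mathcal W$.

For a polynomial $h(\xi_1,\xi_2)$, put
$X_h=-\partial_2h\,e_1+\partial_1h\,e_2$. The fields with $h$ homogeneous
of degree $k$ form an irreducible representation of $SL_2(\R)$. Thus
$\mathcal W$ contains all of them as soon as it contains a nonzero one.
The generators supply $k=2$ and $k=3$. The identity
\[
 [\xi_1^2e_2,\ \xi_2^{k-1}e_1]=-X_{\xi_1^2\xi_2^{k-1}}
\]
passes from $k$ to $k+1$. Hence $\mathcal W$ contains $\xi_1^ke_2$ for
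every $k\ge1$. By rotation it contains $\langle v,\xi\rangle^ke$ whenever
$e\perp v$.

Fix $y\in\cM$. Choose nonparallel vectors $v,v'$, each having distinct
nonzero inner products with the points of $y$. Polynomial interpolation
gives fields in $\mathcal W$ with arbitrary values in $v^\perp$ at those
points, and likewise with values in $v'^\perp$. So $\mathcal W$ spans the
tangent space of $\cM$ at $y$. Choose push-forwards $X_1,\ldots,X_m$ of
generators that give a basis there. Their flows are products of generator
flows, and
\[
 \tau\mapsto e^{\tau_1X_1}\circ\cdots\circ e^{\tau_mX_m}(y)
\]
is a local diffeomorphism at zero. Every orbit of $\mathcal G$ is
therefore open. Since $p\ge2$, the set $\cM$ is connected, and there is
only one orbit.

Write $y=G(x)$ with $G\in\mathcal G$. By Brouwer's theorem, every
continuous map close enough to
$\tau\mapsto e^{\tau_1X_1}\circ\cdots\circ e^{\tau_mX_m}\circ G(x)$ on a
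small closed ball covers a fixed neighborhood of $y$. Finitely many such
neighborhoods cover $Y$. Concatenate the corresponding products of
generator flows, and let all flow times range independently over a large
compact interval containing zero. This realizable family contains each of
the finitely many local families, so it has the required property.
\end{proof}

\section{Sorting points on a line by folds}
\label{app:fold}

\begin{proof}[Proof of Lemma~\ref{lem:fold}]
We first send the voters to zero one at a time. We then perturb the folds
so that each voter misses zero by a prescribed small amount.

At the start of stage $k=1,\ldots,n-1$, there are $n-k+1$ distinct values
in $[0,1]$, including $0$ and $1$. Each nonzero value belongs to one
voter. Let $\gamma_k$ be the smallest gap. The stage applies
\[
 v\mapsto u=v+\mu_kv(1-v),\qquad u\mapsto u(1-u)/m_k .
\]
Here $\mu_k\in[0,\frac12]$ is chosen below, and $m_k\le\frac14$ is the
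largest occurring value of $u(1-u)$. At the last stage all these values
are zero, and we put $m_k=\frac14$.

For a pair of values $v<v'$ other than $(0,1)$, let
$h=v(1-v)+v'(1-v')>0$. Then $u+u'-1=v+v'-1+\mu_kh$. The inequality
$|u+u'-1|\ge h/(2n^2)$ excludes an interval of $\mu_k$ of length $1/n^2$.
There are fewer than $n^2/2$ pairs, so we can choose $\mu_k$ to satisfy
it for all of them. Before division by $m_k$, the new gap of the pair is
$|u-u'|\,|u+u'-1|$, and $|u-u'|\ge(v'-v)/2$. There are three cases.
\begin{itemize}
\item If both values are in $[0,\frac14]$ or both are in $[\frac34,1]$,
then $|u+u'-1|\ge\frac14$.
\item If one value is in $[\frac14,\frac34]$, then $h\ge\frac3{16}$.
\item Otherwise $v'-v\ge\frac12$ and $h\ge\gamma_k/2$.
\end{itemize}
In each case the new gap is at least $\gamma_k/(32n^2)$. Thus only $0$
and $1$ merge, and $\gamma_{k+1}\ge\gamma_k/(32n^2m_k)$ for $k\le n-2$.
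Since $\gamma_{n-1}=1$,
\begin{equation}
 \prod_k m_k^{-1}\le4(32n^2)^{n}/\gamma .
 \label{eq:gain}
\end{equation}

Let $i_k$ be the voter at $1$ at the start of stage $k$, and let
$\sigma>0$ be small. Keep all $\mu_k$ and $m_k$, and replace the second
map of stage $k$ by $u\mapsto u(a_k-u)/m_k$. Choose the $a_k$ in order so
that voter $i_k$ lands exactly at
\[
 \sigma y_{i_k}\prod_{j>k}\frac{m_j}{1+\mu_j}\in[0,\sigma].
\]
Let $\delta_k$ be the largest deviation from the unperturbed values at
the start of stage $k$, so $\delta_1=0$. While $\delta_k$ is small, voter
$i_k$ has $u=1+O(\delta_k)$. Hence $a_k=1+O(\delta_k+\sigma)$ and
$\delta_{k+1}+\sigma\le C(\delta_k+\sigma)/m_k$. It follows that
$\delta_k+\sigma\le M\sigma$ at every stage, where $M=\prod_k(C/m_k)$,
provided $M\sigma$ is small.

At each stage $j>k$, the unperturbed value of voter $i_k$ is zero. Its
actual value $v$ is multiplied by
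\[
 \frac{(1+\mu_j(1-v))(a_j-u)}{m_j}
 =\frac{1+\mu_j}{m_j}\,(1+O(M\sigma)).
\]
Every voter $i$ therefore ends at $\sigma y_i(1+O(nM\sigma))$, and voter
$1$ stays at zero. Take $\sigma=\epsilon/(C'nM)$ with $C'$ large, and
multiply the last map by $1/\sigma$. The final values are within
$\epsilon$ of the labels, and all intermediate values lie in $[-2,2]$.
Since $a_k\in[\frac12,2]$, all $2(n-1)$ maps are folds. The bound on the
product of their gains follows from \eqref{eq:gain}.
\end{proof}

\end{document}
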